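# A Short Proof of the Spectrum-Based Regret Bound for Bayesian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Feder, Urbanke and Fogel. It bounds the log-loss *regret* of a *Bayesian mixture* by $k/(2n)+\alpha+o(1/n)$ when the parameters lie in a ball of radius $R$ and all but $k\ll d$ eigenvalues of the *Fisher Information Matrix* are at most $\alpha/(2R^2)$. The proof consists of Jensen's inequality and the fact that a distribution on this ball has total variance at most $R^2$. It uses only the approximations of the original argument, allows the model to change with $n$, and gives the stronger bound $\alpha$. We also treat the case in which Laplace's approximation holds only in the $k$ leading directions. There, an elementary inequality for the logarithm gives the term $k/(2n)$ with an explicit third-order remainder.

## 1 Introduction

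We revisit the relation between the regret of a mixture learner and the spectrum of the *Fisher Information Matrix* (FIM). Consider a model with $d$ parameters, confined to a ball of radius $R$ and trained on $n$ samples. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of the FIM at the true parameter. Feder, Urbanke and Fogel [1, Theorem 1] assume *Laplace's approximation* to the posterior and state that, for $k\ll d,n$,

$$
\lambda_{k+1}\le\frac{\alpha}{2R^2}\qquad\Longrightarrow\qquad \mathcal R\le\frac{k}{2n}+\alpha+o\!\left(\frac1n\right),\tag{1}
$$

where $\mathcal R$ is the expected regret. We call the first $k$ eigendirections *leading* and the others *flat*.

The original argument starts from a general bound in terms of posterior mass and splits the local quadratic form into a leading and a flat part. It then evaluates the leading part through a non-central $\chi^2$ calculation. Our observation is that the leading directions need no separate treatment. Under Laplace's approximation, every direction obeys the same cost bound. The ball limits the total over the flat directions, and these are the majority, so it limits the total over all directions.

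One may also want (1) when the flat directions are too weakly determined for Laplace's approximation to apply to them. In that regime $k$ acts as an *effective dimension*. We cover it by a second, independent argument, which shows that only the *posterior mean* matters to second order.

Section 7 lists the contributions and compares them with earlier work. The proofs are in the appendices.

## 2 Setup, the Mixture Learner, and Regret

We work in the *realizable, supervised* setting. The models $P_\theta(y\mid x)$ are indexed by $\Theta\subset\mathbb R^d$, with $\|\theta\|\le R$ on $\Theta$. The training set $\mathcal S=\{(x_j,y_j)\}_{j=1}^n$ and the test pair $(x,y)$ consist of independent draws from $P_XP_{\theta_0}$, where $\theta_0\in\Theta$. The posterior and the mixture learner are

$$
w(\theta\mid\mathcal S)\propto w(\theta)\prod_{j=1}^nP_\theta(y_j\mid x_j),\qquad
Q(y\mid x;\mathcal S)=\int w(\theta\mid\mathcal S)\,P_\theta(y\mid x)\,d\theta .
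$$

The prior $w$ is uniform in [1]; our arguments do not need this.

From now on, $\theta$ is a draw from the posterior, independent of the test pair, and $\Delta=\theta-\theta_0$. The symbol $\mathbb E$ averages over $\mathcal S$, $\theta$ and $(x,y)$. A *bar* averages over $\theta$ alone, with the data held fixed, so $\bar\theta$ is the posterior mean. Using natural logarithms, put

$$
\ell=\log\frac{P_\theta(y\mid x)}{P_{\theta_0}(y\mid x)},\qquad K(\theta)=-\mathbb E_{x,y}[\ell].
$$

Thus $K(\theta)$ is the conditional Kullback–Leibler (KL) divergence from $P_{\theta_0}$ to $P_\theta$. The *expected regret* is

$$
\mathcal R=\mathbb E\log\frac{P_{\theta_0}(y\mid x)}{Q(y\mid x;\mathcal S)}=-\mathbb E\log\overline{e^{\ell}}.\tag{2}
$$

The FIM is $I=I(\theta_0)=\mathbb E[ss^\top]$, where $s=\nabla_\theta\log P_\theta(y\mid x)|_{\theta_0}$. Coordinates always refer to an orthonormal eigenbasis of $I$. We write $\hat\theta$ for the maximum likelihood estimator.

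Limits are taken as $n\to\infty$. The model, and with it $d$, $k$, $R$, $\alpha$ and the spectrum, may be fixed or may depend on $n$.

## 3 Local Approximations

The hypotheses of [1] are expressed as approximations. Their proof [1, Appendix D.2] uses three:

- the expansion $K(\theta)=\frac12\Delta^\top I\Delta+O(\|\Delta\|^3)$, with the remainder neglected;
- Laplace's approximation with $I(\hat\theta)\approx I(\theta_0)$, that is, $\theta\mid\mathcal S\approx\mathcal N(\hat\theta,I^{-1}/n)$;
- the normal approximation $\hat\theta\approx\mathcal N(\theta_0,I^{-1}/n)$.

Each is substituted there inside an expectation. We make the three precise in that sense, in the same order.

**(K)** $\displaystyle\quad \mathbb EK(\theta)\le\frac12\sum_{i=1}^d\lambda_i\,\mathbb E\Delta_i^2+o\!\left(\frac dn\right).$

**(L)** $\displaystyle\quad \mathbb E(\theta_i-\bar\theta_i)^2=\frac{1+o(1)}{n\lambda_i}\quad\text{and}\quad\mathbb E(\bar\theta_i-\hat\theta_i)^2=\frac{o(1)}{n\lambda_i}.$

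**(M)** $\displaystyle\quad \mathbb E(\hat\theta_i-\theta_{0,i})^2\le\frac{1+o(1)}{n\lambda_i}.$

The $o(1)$ terms are uniform over the directions $i$ for which the conditions are assumed. These conditions ask for less than the original calculation uses. They keep only two moments of each Gaussian, and (K) tolerates an error of $o(d/n)$ rather than $o(1/n)$.

The $L^2$ triangle inequality, followed by the identity $\mathbb E\Delta_i^2=\mathbb E\bar\Delta_i^2+\mathbb E(\theta_i-\bar\theta_i)^2$, turns (L) and (M) into

$$
\lambda_i\,\mathbb E\bar\Delta_i^2\le\frac{1+o(1)}n,\qquad \lambda_i\,\mathbb E\Delta_i^2\le\frac{2+o(1)}n.\tag{3}
$$

## 4 The Spectrum-Based Regret Bound

The next statement is Theorem 1 of [1] with a stronger conclusion. Of the hypothesis $k\ll d,n$ we need only $k\le d/3$. The proof is in Appendix A.1.

**Theorem 1.** *Assume (K), and assume (L) and (M) for $i=1,\dots,d$. If $\lambda_{k+1}\le\alpha/(2R^2)$ for some $k\le d/3$ and $\alpha>0$, then $\mathcal R\le\alpha$ for all sufficiently large $n$. In particular,*

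$$
\mathcal R\le\frac k{2n}+\alpha+o\!\left(\frac1n\right).
$$

Jensen's inequality bounds the regret by about $d/n$. The posterior must fit inside the ball, and this forces

$$
\alpha\ge(2-o(1))\,\frac{d-k}{n}.\tag{4}
$$

Comparing the two quantities finishes the proof.

If the model and $\alpha$ are fixed, it is enough that $\mathbb EK(\theta)\to0$. Classical consistency conditions then replace all three approximations, and $k$ is unrestricted (Appendix C).

## 5 The Role of the Flat Directions

Inequality (4) shows that the regime $\alpha\ll k/(2n)$, discussed in [1], cannot occur while $k\ll d$ and Laplace's approximation holds in every direction. To reach that regime we now remove all Gaussian assumptions on the flat directions.

Suppose that the densities $P_\theta(y\mid x)$ are positive. Let $a=\Delta^\top s$ be the linear part of $\ell$, and define

$$
t=\max\bigl\{|\ell|,\ |a|,\ |\ell-a|^{1/2}\bigr\},\qquad \rho=\mathbb E\bigl[(1+e^\ell)\,t^3\bigr].
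$$

The number $\rho$ is a *third-order remainder*. For example, let $\Theta$ be convex, and suppose that the gradient and Hessian of $\log P_\theta(y\mid x)$ have norms at most $M(x,y)$ and $M(x,y)^2$ throughout $\Theta$. Taylor's theorem gives $t\le M\|\Delta\|$. If $M^3$ has mean at most $C$ under every $P_XP_\theta$, then $\rho\le2C\,\mathbb E\|\Delta\|^3$. This is the order of the term neglected in [1].

**Theorem 2.** *If $\lambda_{k+1}\le\alpha/(2R^2)$ for some $k<d$, then for every $n$,*

$$
\mathcal R\le\frac12\sum_{i=1}^k\lambda_i\,\mathbb E\bar\Delta_i^2+\alpha+8\rho.\tag{5}
$$

*If (L) and (M) hold for $i\le k$, the first term is at most $(1+o(1))\,k/(2n)$. If moreover $k$ is bounded and $\rho=o(1/n)$, then (1) holds, however $\alpha$ depends on $n$.*

The proof, in Appendix A.2, averages the models *before* squaring. Since $a$ is linear in $\theta$, the spread of the posterior drops out and only its mean remains.

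## 6 A Gaussian Example

Fix $1\le k<d$. Take $\Theta=[-1,1]^d$ with the uniform prior, $\theta_0=0$, and no input. Let $y$ have independent coordinates with laws $\mathcal N(\sqrt{\lambda_i}\,\theta_i,1)$, where $\lambda_i=1$ for $i\le k$ and $\lambda_i=n^{-2}$ for $i>k$. The spectral condition holds with $R^2=d$ and $\alpha=2d/n^2$. Appendix B verifies the hypotheses of Theorem 2 and shows that

$$
\mathcal R\le\frac k{2n}+o\!\left(\frac1n\right),\qquad\text{whereas}\qquad \mathbb EK(\theta)=\frac kn+o\!\left(\frac1n\right).\tag{6}
$$

Hence Theorem 2 does reach the regime $\alpha\ll k/(2n)$. The example also shows that an argument which first bounds $\mathcal R$ by $\mathbb EK(\theta)$ cannot give (1) there.

## 7 Contributions and Relation to Prior Work

**Main contributions.**

1. **A two-inequality proof.** The theorem of [1] follows from Jensen's inequality and a variance bound. No posterior-mass bound or $\chi^2$ calculation is needed, and the leading directions are not analyzed separately.
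2. **The effective-dimension regime.** The finite-sample bound (5) yields $k/(2n)$ with Gaussian approximations in the leading directions only.

**Relation to prior work.**

*The original argument.* The statement (1) and the approximations of Section 3 come from [1]. So does the estimate of the flat directions by the diameter of $\Theta$, which we use for Theorem 2. The online analysis in [1, Appendix D.1] caps the axes of a KL ellipsoid at $R$, an idea related to (4).

The general regret bound of [1], as applied in their Appendix D.2, reduces to $\mathcal R\le\mathbb EK(\theta)$. The last display of that proof counts the contribution of $\hat\theta-\theta_0$ as $o(1/n)$. Under the normal approximation, this contribution is $\frac12\sum_{i\le k}\lambda_i\mathbb E(\hat\theta_i-\theta_{0,i})^2=k/(2n)$, so the calculation gives $k/n+\alpha$. Theorems 1 and 2 show that the stated bound is nevertheless correct.

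*Asymptotics of Bayesian prediction.* Komaki [2], Hartigan [3] and Aslan [4] develop higher-order expansions for fixed regular models. The regret has leading term $d/(2n)$, which implies (1) for a fixed model and fixed $\alpha$, but through much longer calculations. The first-order agreement between the mixture and a plug-in rule, which underlies Theorem 2, is known from this literature.

*Bayes and Gibbs errors.* The inequality $\mathcal R\le\mathbb EK(\theta)$ is the standard comparison of the Bayes and Gibbs generalization errors. Watanabe [5] records it, together with their values $d/(2n)$ and $d/n$ in regular models. Masegosa [6] and Futami et al. [7] narrow the gap between the two by second-order Jensen inequalities. Inequality (8) below serves a similar purpose.

**Scope and limitations.** As in [1], Laplace's approximation is a hypothesis, and we do not establish it for neural networks. In Theorem 2, the condition $\rho=o(1/n)$ takes the place of (K). Like (K), it must be checked for the model at hand, since the FIM at $\theta_0$ does not control nonlinear behavior along the flat directions.

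## A Regret Bounds – Details

### A.1 Proof of Theorem 1

Jensen's inequality in (2), followed by (K) and (3), gives

$$
\mathcal R\le\mathbb EK(\theta)\le(1+o(1))\,\frac dn .
$$

A variance is at most the corresponding second moment, so by (L),

$$
(1-o(1))\,\frac{d-k}{n}\le\sum_{i>k}\lambda_i\,\mathbb E(\theta_i-\bar\theta_i)^2\le\lambda_{k+1}\,\mathbb E\|\theta\|^2\le\lambda_{k+1}R^2\le\frac\alpha2 .
$$

Since $d\le\frac32(d-k)$, we conclude that $\mathcal R\le\left(\frac34+o(1)\right)\alpha$. $\qquad\blacksquare$

### A.2 Proof of Theorem 2

We may assume $\rho<\infty$. Write $r-1-\log r=\int_1^r\frac{u-1}{u}\,du$. Using $\frac{u-1}u\le u-1$ for $u\ge1$, and $1-u\le-\log u$ for $u\le1$, we get

$$
r-1-\log r\le\begin{cases}\frac12(r-1)^2,&r\ge1,\\[2pt] \frac12(\log r)^2,&0<r\le1.\end{cases}\tag{7}
$$

Let $L=e^{\min\{\ell,1\}}$ and $m=\min\{t,t^2\}$. Both $\log L$ and $L-1$ lie within $3m$ of $a$:

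- If $t\le1$, then $\log L=\ell$, $|\ell-a|\le t^2$ and $|e^\ell-1-\ell|\le t^2$.
- If $t>1$, then $|\log L|\le t$, $|L-1|\le2t$ and $|a|\le t$.

Now apply (7) with $r=\bar L$. If $\bar L\ge1$, then $0\le\bar L-1\le\bar a+3\bar m$. If $\bar L\le1$, then $0\ge\log\bar L\ge\overline{\log L}\ge\bar a-3\bar m$. In either case,

$$
\bar L-1-\log\bar L\le\tfrac12\bigl(|\bar a|+3\bar m\bigr)^2\le\tfrac12\,\bar a^2+\tfrac{15}2\,\overline{t^3}.
$$

The last step holds because $|\bar a|\,\bar m$ and $\bar m^2$ are both at most $\bar t\cdot\overline{t^2}\le\overline{t^3}$.

Since $L\le e^\ell$, equation (2) gives $\mathcal R\le-\mathbb E\log\bar L$. Since $\mathbb Ee^\ell=1$, and $L=e^\ell$ unless $t>1$, we also have $\mathbb E[1-\bar L]=\mathbb E[e^\ell-L]\le\mathbb E[e^\ell t^3]$. Finally, $\bar a=\bar\Delta^\top s$ with $s$ independent of $\mathcal S$. Taking expectations therefore yields

$$
\mathcal R\le\frac12\,\mathbb E\bigl[\bar\Delta^\top I\bar\Delta\bigr]+8\rho=\frac12\sum_{i=1}^d\lambda_i\,\mathbb E\bar\Delta_i^2+8\rho.\tag{8}
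$$

Because $\|\bar\Delta\|\le2R$, the terms with $i>k$ contribute at most $\frac12\lambda_{k+1}(2R)^2\le\alpha$. This proves (5), and the remaining claims follow from the first inequality in (3). $\qquad\blacksquare$

## B The Gaussian Example – Details

The posterior is a product over coordinates. For $i\le k$, let $z_i\sim\mathcal N(0,1/n)$ be the sample mean of coordinate $i$. The posterior of $\theta_i$ is $\mathcal N(z_i,1/n)$ conditioned on $[-1,1]$.

Outside an event of probability at most $2e^{-n/8}$ we have $|z_i|\le\frac12$. In that case $\hat\theta_i=z_i$, and the conditioning changes the first four moments by exponentially small amounts. The exceptional event is negligible because $\Theta$ is bounded. Hence, for $i\le k$, conditions (L) and (M) hold, $\mathbb E\theta_i^2=(2+o(1))/n$, and $\mathbb E\theta_i^4=O(n^{-2})$.

Here $K=\frac12\sum_i\lambda_i\theta_i^2\le d/2$. It follows that $\mathbb EK=k/n+o(1/n)$ and $\mathbb EK^2=O(n^{-2})$.

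Moreover $\ell=a-K$, so $t\le|a|+K+\sqrt K$. Given $\theta$, the variable $a$ has law $\mathcal N(0,2K)$ under $P_{\theta_0}$ and law $\mathcal N(2K,2K)$ under $P_\theta=e^\ell P_{\theta_0}$. Thus $\rho=O(\mathbb EK^{3/2})=O(n^{-3/2})$, and Theorem 2 gives the regret bound in (6).

## C Fixed Models – Details

We recall the classical consistency argument (see Berk [8]). Let the model be fixed, with $\Theta$ compact. Assume that $\ell$ is continuous in $\theta$, that $\mathbb E_{x,y}\sup_\theta|\ell|<\infty$, and that every neighborhood of $\theta_0$ has positive prior mass.

Then $K$ is continuous and bounded. Let $K_n(\theta)$ be the average of $-\ell$ over the training set. Under these conditions, the uniform law of large numbers [9, Theorem 2] states that $\sup_\theta|K_n-K|\to0$ almost surely. The posterior is proportional to $w\,e^{-nK_n}$. Hence, for each $\epsilon>0$, almost surely for all large $n$,

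$$
w(K>4\epsilon\mid\mathcal S)\le\frac{e^{-3n\epsilon}}{w(K<\epsilon)\,e^{-2n\epsilon}}\longrightarrow0 .
$$

Bounded convergence gives $\mathcal R\le\mathbb EK(\theta)\to0$. So (1) holds for every fixed $\alpha>0$, without (K), (L) or (M).
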